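# Learning the change rate from one's own choices in the drift-diffusion model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ideal observer in a sequence of correlated two-alternative trials needs to know how often the correct answer changes. We ask whether, without feedback, it can learn this rate by counting how often its own answer changes. The procedure is circular, since the estimate biases the choices being counted. We analyze it for a symmetric two-state Markov environment with known noise level. When decision thresholds are flat within each trial, the estimate converges almost surely to the true rate, for every rate in $(0,1)$ and however low the threshold. The speed of learning has a transition at accuracy $c=(2+\sqrt2)/4\approx85.4\%$, whatever the change rate. Above this accuracy the error after $n$ trials is of order $n^{-1/2}$. Below it the error is a nonzero random multiple of $n^{-(2c-1)^2}$. With thresholds tuned to the current estimate, the observer attains the optimal long-run reward rate. In contrast, in an environment that favors repetitions, a deadline or a collapsing threshold makes even the ideal observer switch too often. Counting then converges to the true rate with probability zero.

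**Keywords:** decision-making, drift-diffusion model, learning without feedback, repetition bias, stochastic approximation

## 1. Introduction

Organisms are often not told whether their decisions were correct, yet they adapt to the statistics of their surroundings. In two-alternative tasks, human subjects adjust their tendency to repeat a response to the repetition probability of the stimulus, even without trial-by-trial feedback (Braun et al., 2018). They also show persistent individual biases when trials are independent (Fründ et al., 2014; Abrahamyan et al., 2016).

Nguyen et al. (2019) derived the ideal observer for such tasks when the correct answer changes between trials with a known probability $\epsilon$. Each trial is a drift-diffusion model (DDM) whose starting point is shifted toward the previous choice. They suggested that an unknown $\epsilon$ could be inferred by a hierarchical model, as in Yu and Cohen (2008) or Radillo et al. (2017). Exact inference of this kind tracks a distribution over change counts whose support grows with time, and Radillo et al. reduce it by an approximate moment closure. Consistent estimation is possible in hidden Markov models (Leroux, 1992). What is less clear is how little an observer needs to compute.

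The simplest strategy is to treat one's own answers as correct and count their switches. Experience with such rules is discouraging. Receivers that estimate a prior from their own decisions can run away to a constant response (Davisson and Schwartz, 1970). Viterbi training, which fits a hidden Markov model to its own decoded states, is biased and generally moves away from the true parameter even when started there (Lember and Koloydenko, 2008).

One known fact points the other way. The optimal causal reproduction of a binary symmetric Markov source has the same transition probability as the source (Stavrou et al., 2014, Theorem IV.8). Related choice rules arise under rational inattention (Steiner et al., 2017), where past choice frequencies can also guide later agents (Caplin et al., 2015). The ideal DDM observer turns out to share the matching property, so the truth is a fixed point of counting. This does not tell us whether a mistaken observer will reach it.

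Here we solve the learning problem for the observer of Nguyen et al. We show that with flat thresholds a mistaken observer switches at a rate strictly between the assumed and true rates. We then prove almost sure convergence from every initial estimate in $(0,1)$, and find the exact speed of convergence. For a constant threshold and learning rates proportional to $1/n$, with no safeguard on the estimate, learning can be both reliable and fast exactly when accuracy exceeds $85.4\%$. Finally, for $\epsilon<1/2$ we show that deadlines and collapsing thresholds destroy the fixed point.

## 2. A model of learning from one's own choices

The correct answers $g_1,g_2,\ldots\in\{\pm1\}$ form a Markov chain, with $g_1$ uniform and $P(g_{n+1}\ne g_n\mid g_n)=\epsilon\in(0,1)$. On trial $n$ the decision variable obeys

$$dy=g_n\,dt+\sqrt{2D}\,dW, \tag{1}$$

where $D$ is known and the noise is independent across trials. The trial ends with the choice $d_n=\pm1$ when $y$ reaches $\pm\theta$. There is no feedback.

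The observer reads $y/D$ as a log posterior odds, so its belief about the mean of $g_n$ is $M=\tanh(y/2D)$. If it assumes the change rate $\hat\epsilon$, we write

$$\rho=1-2\epsilon,\qquad r=1-2\hat\epsilon,\qquad m=\tanh(\theta/2D),\qquad c=\frac{1+m}{2}.$$

Here $c$ is the accuracy of an ideal observer with threshold $\theta$. Trial 1 starts at zero. Trial $n+1$ starts at the point prescribed by Nguyen et al. (2019), with $\hat\epsilon$ in place of $\epsilon$:

$$y(0)=d_nD\ln\frac{(1-\hat\epsilon)e^{\theta/D}+\hat\epsilon}{\hat\epsilon e^{\theta/D}+1-\hat\epsilon},\qquad\text{that is,}\quad M(0)=rmd_n. \tag{2}$$

Let $I_n=1$ if $d_n\neq d_{n-1}$, and $I_n=0$ otherwise. The learning observer begins with any $\hat\epsilon_1\in(0,1)$, uses $\hat\epsilon_n$ on trial $n+1$, and updates by

$$\hat\epsilon_{n+1}=\hat\epsilon_n+\lambda_{n+1}(I_{n+1}-\hat\epsilon_n),\qquad \lambda_n=\frac{G}{N_n},\quad N_n=n+n_0, \tag{3}$$

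with gain $G>0$ and $n_0\ge\max(1,G)$. We call $G=1$ *plain counting*. For instance, $G=n_0=1$ and $\hat\epsilon_1=1/2$ give $\hat\epsilon_n=(1+\text{number of switches})/(n+1)$. In the *clipped* version of the rule, $\hat\epsilon_{n+1}$ is projected onto $[1/N_{n+1},1-1/N_{n+1}]$ after each update.

The threshold may depend on the estimate. Trial $n+1$ then uses $m_n=m(r_n)$, both for stopping and in Eq. (2). We call a policy $m:(-1,1)\to(0,1)$ *admissible* if it is continuously differentiable, uniformly continuous and bounded away from zero. Constant thresholds are admissible, and so is the policy that maximizes reward rate (Appendix D).

## 3. Choice statistics for a fixed assumed rate

### 3.1. A single trial

Define three signs,

$$s_n=d_nd_{n-1}=1-2I_n,\qquad u_n=g_nd_n,\qquad a_n=g_nd_{n-1}.$$

They record whether choice $n$ is a repetition, whether it is correct, and whether a repetition would be correct. Let $\mathcal F_n$ be the history through trial $n$, including the hidden states. Then $u_n=a_ns_n$ and $E[a_{n+1}\mid\mathcal F_n]=\rho u_n$.

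Given the state $g$, the process $e^{-gy/D}$ is a martingale, and hence so is $1/(1+gM)$. Optional stopping gives

$$P(s_{n+1}=s\mid\mathcal F_n,\,a_{n+1}=a)=\frac{1+sr}{2}\cdot\frac{1+sam}{1+arm}. \tag{4}$$

This is a choice rule of the biased logit type found by Steiner et al. (2017). Its mean is $\alpha+\beta a$, where

$$\alpha=\frac{r(1-m^2)}{1-r^2m^2},\qquad \beta=\frac{m(1-r^2)}{1-r^2m^2}.$$

These coefficients satisfy $|\alpha|<1$, $0<\beta<1$ and

$$\alpha+rm\beta=r,\qquad \beta+rm\alpha=m. \tag{5}$$

Averaging over $a_{n+1}$, we obtain

$$E[s_{n+1}\mid\mathcal F_n]=\alpha+\rho\beta u_n,\qquad E[u_{n+1}\mid\mathcal F_n]=\beta+\rho\alpha u_n. \tag{6}$$

### 3.2. The switching rate of a mistaken observer

We eliminate the hidden variable $u_n$ by the Poisson equation method (Benveniste et al., 1990), which here is explicit. Put $k=\rho\beta/(1-\rho\alpha)$. By Eq. (6), the conditional mean of $s_{n+1}+k(u_{n+1}-u_n)$ is $\alpha+k\beta$, which does not involve $u_n$. By Eq. (5),

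$$\alpha+k\beta-r=\beta\,\frac{\rho(\beta+rm\alpha)-rm}{1-\rho\alpha}=w\,(\rho-r),$$

where

$$w=\frac{m\beta}{1-\rho\alpha}=\frac{m^2(1-r^2)}{m^2(1-r^2)+(1-m^2)(1-\rho r)}\in(0,1). \tag{7}$$

Thus

$$s_{n+1}-r=w(\rho-r)+\eta_{n+1}-k(u_{n+1}-u_n), \tag{8}$$

where the $\eta_n$ are martingale differences. They are bounded uniformly in $r$ and $m$, because $|k|\le1/(1-|\rho|)$. Eq. (8) concerns a single step, so it also holds for the learning observer, with coefficients $r_n,w_n,k_n$. When $r$ and $m$ are fixed, its last term telescopes, and averaging gives the following.

**Theorem 1.** *For a constant threshold and a fixed $\hat\epsilon\in(0,1)$, the fraction of switches converges almost surely to $w\epsilon+(1-w)\hat\epsilon$.*

The observer's behavior is therefore closer to the truth than any mistaken assumption that produced it. At $\hat\epsilon=\epsilon$, Eq. (7) gives $w=m^2$, independent of $\epsilon$. In that case the $I_n$ are independent Bernoulli($\epsilon$) variables (Appendix C), which is the matching property of Stavrou et al. (2014).

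## 4. Learning the change rate across trials

### 4.1. Convergence and its speed

Theorem 1 suggests that the estimate drifts toward $\epsilon$. However, both the drift and the noise vanish at $\hat\epsilon=0$ and $\hat\epsilon=1$. An observer who believes that the state never changes never switches, and so confirms that belief. Our main result gives conditions under which these traps are avoided.

**Theorem 2.** *Let the threshold policy be admissible. Suppose that $G\le1$, or that the rule is clipped. Write $m=m(\rho)$ and $\gamma=Gm^2$. Almost surely $\hat\epsilon_n\to\epsilon$, and the fraction of correct choices tends to $c=(1+m)/2$. Moreover:*

*(a) If $\gamma>1/2$, then $\sqrt n\,(\hat\epsilon_n-\epsilon)\Rightarrow\mathcal N\big(0,\;G^2\epsilon(1-\epsilon)/(2\gamma-1)\big)$.*

*(b) If $\gamma=1/2$, then $\sqrt{n/\ln n}\,(\hat\epsilon_n-\epsilon)\Rightarrow\mathcal N\big(0,\;G^2\epsilon(1-\epsilon)\big)$.*

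*(c) If $\gamma<1/2$, then $n^{\gamma}(\hat\epsilon_n-\epsilon)$ converges almost surely to a finite random variable $Z$, and $P(Z=0)=0$.*

The proof is in Appendices A and B. The three regimes are familiar from urn models and the elephant random walk (Freedman, 1965; Schütz and Trimper, 2004). Here the reinforcement comes from Bayesian updating, and accuracy alone sets its strength. For plain counting $\gamma=(2c-1)^2$, so the transition occurs at

$$c_*=\frac{2+\sqrt2}{4}\approx0.854,\qquad\text{that is,}\quad \theta_*=2D\ln(1+\sqrt2).$$

### 4.2. Larger learning rates cause lock-in

An observer with $c<c_*$ might try to learn faster by raising $G$. Without clipping this fails, by the mechanism that Lamberton et al. (2004) identified in the two-armed bandit algorithm.

Let the threshold be constant, and put $K=e^{\theta/D}$. By Eq. (4), the odds of a switch on trial $n+1$ are at most $K\hat\epsilon_n/(1-\hat\epsilon_n)$, whatever the hidden state. Until the first switch,

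$$\hat\epsilon_n=\hat\epsilon_1\prod_{j=2}^n(1-\lambda_j)=O(n^{-G}).$$

If $G>1$ these bounds on the odds are summable, so the probability of never switching is positive.

Now suppose that $\lambda_n$ is replaced by a constant $\lambda\in(0,1)$. From any history with $\hat\epsilon_n\le1/2$, the probability of never switching again is at least $\prod_{j\ge0}[1+2K(1-\lambda)^j]^{-1}>0$. From any history with $\hat\epsilon_n>1/2$, the same bound holds for never repeating again. By Lévy's zero-one law, one of these two outcomes occurs almost surely. Together with Theorem 2, this proves the following.

**Theorem 3.** *Let the threshold be constant and the rule unclipped. Then $\hat\epsilon_n\to\epsilon$ almost surely if and only if $G\le1$. There is a gain for which $\hat\epsilon_n\to\epsilon$ almost surely and $\sqrt n(\hat\epsilon_n-\epsilon)$ is bounded in probability if and only if $c>c_*$. With a constant learning rate, the observer almost surely ends up always repeating or always alternating.*

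### 4.3. Information lost by counting

Clipping removes this barrier. The variance in Theorem 2(a) is smallest at $G=1/m^2$, where it equals $\epsilon(1-\epsilon)/m^4$. For a constant threshold this gain does not depend on the unknown rate. We can compare the variance with the information in everything the ideal observer sees (Appendix C).

**Proposition 4.** *For the ideal observer with a constant threshold, the Fisher information about $\epsilon$ in the complete evidence paths, per trial, converges to*

$$\mathcal I=\frac{m^4}{\epsilon(1-\epsilon)}\left[1+\frac{\rho^2(1-m^2)^2}{1-\rho^2m^4}\right]. \tag{9}$$

The bracket is at most $2/(1+m^2)$. Relative to this benchmark, clipped counting with $G=1/m^2$ therefore has efficiency at least $(1+m^2)/2$ for every $\epsilon$. Its efficiency is one when trials are independent.

### 4.4. Reward rate

Let $T_D>0$ be the delay after each trial. Put $\varphi(x)=2Dx\operatorname{artanh}x$ and $\Phi(x)=\varphi(x)-\varphi(\rho x)$. In our notation, the long-run reward rate that Nguyen et al. (2019) found for a constant threshold and known $\epsilon$ is

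$$\mathrm{RR}_\infty(m;\rho)=\frac{(1+m)/2}{\Phi(m)+T_D}. \tag{10}$$

Let $m^*(\rho)$ be its maximizer and $\mathrm{RR}^*$ its maximum. Appendix D proves the following consequence of Theorem 2.

**Corollary 5.** *With plain counting and $m_n=m^*(r_n)$, the number of correct choices per unit time converges almost surely to $\mathrm{RR}^*$. No observer without feedback has a ratio of expected correct choices to expected time above $\mathrm{RR}^*$ over the first $n$ trials, for any $n$. This holds for all stopping rules, and even if $\epsilon$ is known.*

## 5. Deadlines and collapsing thresholds

We next ask whether counting works because the observer is Bayesian or because its thresholds are flat. Let every trial end at

$$\tau=\min\{T,\ \inf\{t:|y(t)|\ge b(t)\}\}.$$

Here $T\in(0,\infty]$ is a deadline, and $b\ge0$ is finite, continuous and nonincreasing, with $b(0)>0$. We also allow the interrogation protocol, in which $b\equiv\infty$ and $T<\infty$. We call the protocol *non-flat* if $T<\infty$ or $b$ is not constant.

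The observer ends trial $n$ with belief $M_n=\tanh(y(\tau)/2D)$ and chooses its sign. The next trial starts at belief $r_nM_n$. For a flat threshold this is Eq. (2).

**Theorem 6.** *Let $0<\epsilon<1/2$, and let the protocol be non-flat. There is a $\Delta>0$ such that, for any estimates $\hat\epsilon_n\in(0,1)$ computed from past observations,*

$$\liminf_{n\to\infty}\frac1n\sum_{j=2}^nI_j\ge\epsilon+\Delta\qquad\text{almost surely on }\{\hat\epsilon_n\to\epsilon\}.$$

*In particular, the ideal observer switches strictly more often than the environment. Rule (3), with any gain and with or without clipping, converges to $\epsilon$ with probability zero.*

Intuitively, a switch requires the decision variable to cross zero, and this takes time. Under time pressure, switches are made with less confidence than repetitions, but counting gives them equal weight. The proof is in Appendix E.

## 6. Relation to experiments on repetition bias

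Theorem 2(c) offers a mechanism for persistent biases in sequences of independent trials. Take $\epsilon=1/2$ and the parameters $D=1$, $T_D=2$ used by Nguyen et al. (2019). The optimal threshold solves $e^\theta=3-\theta$, so $\theta\approx0.79$, $c\approx0.69$ and $m^2\approx0.14$.

Plain counting then gives $\hat\epsilon_n-1/2\approx Zn^{-0.14}$. Asymptotically, halving the bias takes about 130 times as many trials. If $\hat\epsilon_1=1/2$, symmetry makes $Z$ equally likely to be positive or negative. Identical, initially unbiased observers thus divide into repeaters and alternators, and each eventually keeps the sign of its bias forever.

Theorems 1 and 6 also give a prediction with no free parameters. An observer who knows $\epsilon<1/2$ alternates at exactly that rate with flat thresholds, and strictly more often under a deadline. We have not tested these predictions against data.

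## 7. Discussion

An observer who trusts its own answers need not deceive itself. With flat thresholds all choices are made with equal confidence, and counting their switches recovers the change rate. Across trials the observer needs to retain only its last choice and two counters. The circularity of the procedure is paid for in learning speed, through the factor $(2c-1)^2$.

Our analysis assumes a symmetric, stationary environment and a known noise level. Experiments often mix difficulties unpredictably, and then a flat threshold on accumulated evidence no longer means equal confidence. Our theorems do not cover that case.

We also do not know whether convergence is global for an asymmetric chain, where two rates must be learned together. Finally, tracking a drifting rate calls for a learning rate that does not decay. Theorem 3 shows that a constant learning rate needs some protection against lock-in.

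## Appendix A. Almost sure convergence

We write $\langle f\rangle$ for the average of a sequence over the first $n$ trials. Asymptotic statements hold almost surely, and implied constants may be random.

We use two standard facts about martingale differences $\xi_j$ with cumulative conditional variance $B_n$ (Hall and Heyde, 1980).

- **Strong law.** The sum $\sum_{j\le n}\xi_j$ converges on $\{B_\infty<\infty\}$, and is $o(B_n)$ on $\{B_\infty=\infty\}$.
- **Central limit theorem.** If $B_n/\sigma_n^2\to1$ for deterministic $\sigma_n$, and $\max_{j\le n}\|\xi_j\|_\infty=o(\sigma_n)$, then $\sigma_n^{-1}\sum_{j\le n}\xi_j\Rightarrow\mathcal N(0,1)$.

For $n\ge2$, clipping moves the estimate by at most $\lambda_{n+1}/N_n$. So in all cases Eqs. (3) and (8) give

$$r_{n+1}=r_n+\lambda_{n+1}\big[w_n(\rho-r_n)+\eta_{n+1}-k_n(u_{n+1}-u_n)\big]+O(n^{-2}). \tag{A1}$$

Eq. (3) also gives $I_{n+1}=\hat\epsilon_n+N_{n+1}(\hat\epsilon_{n+1}-\hat\epsilon_n)/G+O(1/n)$. Summation by parts shows that

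$$\text{if }\hat\epsilon_n\text{ converges, then }\langle I\rangle\text{ has the same limit.} \tag{A2}$$

**Step 1: $r_n$ converges to $-1$, $\rho$ or $1$.** Let $V'(r)=(r-\rho)\chi(r)$, where $\chi\ge0$ is smooth with compact support in $(-1,1)$. By Eq. (A1),

$$V(r_{n+1})-V(r_n)=-\lambda_{n+1}w_n\chi(r_n)(r_n-\rho)^2+\lambda_{n+1}V'(r_n)\big[\eta_{n+1}-k_n(u_{n+1}-u_n)\big]+O(n^{-2}).$$

The terms in $\eta$ form a convergent series by the strong law. The terms in $u$ do so by summation by parts, because $V'k$ is Lipschitz and so the coefficients $\lambda_{n+1}V'(r_n)k_n$ have increments $O(n^{-2})$. Since $V$ is bounded, $V(r_n)$ converges and

$$\sum_n\lambda_{n+1}w_n\chi(r_n)(r_n-\rho)^2<\infty.$$

Apply this to countably many $\chi$ whose positivity sets cover $(-1,1)$. As $r_{n+1}-r_n\to0$, the limit points of $r_n$ form an interval. Each $V$ is constant on this interval, so the interval is a point. Since $\sum\lambda_n=\infty$ and $w$ is continuous and positive on $(-1,1)$, an interior limit must equal $\rho$.

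**Step 2: the endpoints have probability zero.** Multiplying $g_n$ and $d_n$ by $(-1)^n$ reverses the signs of $\rho$ and $r_n$, and preserves admissibility. It therefore suffices to derive a contradiction on the event $\{\hat\epsilon_n\to0\}$.

Let $S_n=N_n\hat\epsilon_n$. For large $n$,

$$S_{n+1}\ge S_n+(1-G)\hat\epsilon_n+GI_{n+1},\qquad |S_{n+1}-S_n|\le GI_{n+1}+|1-G|\hat\epsilon_n. \tag{A3}$$

Also $\inf_nS_n>0$. Indeed, $S_n\ge1$ for $n\ge2$ under clipping, and otherwise $G\le1$ makes $S_n$ nondecreasing. We will show that $S_n$ grows faster than $N_n$, which is impossible.

By Eq. (4), the probability of a switch given $\mathcal F_n$ and $a_{n+1}=a$ is at least $\hat\epsilon_nh_n(a)$, where

$$h_n(a)=\min\left\{3,\ \frac{1-am_n}{1+ar_nm_n}\right\}.$$

Multiplying $I_{n+1}$ by the ratio of this bound to the true probability gives a variable $\tilde I_{n+1}\in[0,I_{n+1}]$ with conditional mean $\hat\epsilon_nh_n(a_{n+1})$.

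By admissibility, $(1+m_n)/(1-m_n)$ tends to some $K\in(1,\infty]$. So $h_n(1)\to1/K$ and $h_n(-1)\to\min(3,K)$, and the mean of these two limits is

$$\bar h=\tfrac12\big[1/K+\min(3,K)\big]>1.$$

Choose $L>2G$ so large that $\nu:=1-G+G(1-2G/L)\bar h>1$. Put $p_n=S_n/(S_n+L)$, so that $\hat\epsilon_n/(S_n+L)=p_n/N_n$. The inequality $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$ and Eq. (A3) give

$$\ln\frac{S_{n+1}+L}{S_n+L}\ge(1-G)\frac{p_n}{N_n}+G\Big(1-\frac{2G}{L}\Big)\frac{\tilde I_{n+1}}{S_n+L}-O(n^{-2}). \tag{A4}$$

The variable $\tilde I_{n+1}/(S_n+L)$ has conditional mean $p_nh_n(a_{n+1})/N_n$ and conditional variance $O(1/n)$. Replacing it by this mean changes the sum of Eq. (A4) by $o(\ln n)$.

It remains to average over $a_{n+1}$. By Eqs. (A2) and (A3), the average of $|p_js_j-p_{j-1}|$ tends to zero. Since $E[a_{j+1}\mid\mathcal F_j]=\rho s_ja_j$, the strong law gives

$$\sum_{j\le n}p_ja_{j+1}=\rho\sum_{j\le n}p_js_ja_j+o(n)=\rho\sum_{j\le n}p_ja_{j+1}+o(n).$$

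This sum is therefore $o(n)$, and summation by parts gives $\sum_{j\le n}p_ja_{j+1}/N_j=o(\ln n)$. As $h_j(a)=\bar h+\text{const}\cdot a+o(1)$, we conclude that

$$\ln(S_n+L)\ge\nu\sum_{j<n}\frac{p_j}{N_j}+o(\ln n).$$

Since $\inf p_j>0$, this first shows that $S_n\to\infty$. Then $p_j\to1$, so $S_n\ge n^{\nu-o(1)}$. This contradicts $S_n\le N_n$. ∎

## Appendix B. The speed of convergence

We now know that $r_n\to\rho$. Coefficients without subscripts are evaluated at $r=\rho$.

**Accuracy and noise variance.** By Eq. (6) and the strong law, $(1-\rho\alpha)\langle u\rangle\to\beta$. Eq. (5) then gives $\langle u\rangle\to m$, so the fraction of correct choices tends to $c$.

The conditional variance of $\eta_{n+1}$ is a function $v(r_n,u_n)$ that is continuous in $r_n$. Its average thus tends to $\bar v=c\,v(\rho,1)+(1-c)\,v(\rho,-1)$. To evaluate $\bar v$, consider the ideal observer. It has $P(u_n=1)=c$ for all $n$, so a sum of $n$ of its $\eta_j$ has variance $n\bar v$. By Eq. (8), this sum differs by a bounded amount from $\sum(s_j-\rho)$, whose terms are independent with variance $1-\rho^2$ (Appendix C). Hence $\bar v=1-\rho^2=4\epsilon(1-\epsilon)$.

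**A first bound.** Put $x_n=r_n-\rho+\lambda_nk_{n-1}u_n$, so that $x_n=-2(\hat\epsilon_n-\epsilon)+O(1/n)$. Since $k$ and $w$ are Lipschitz near $\rho$, Eq. (A1) becomes

$$x_{n+1}=\Big(1-\frac\gamma n\Big)x_n+\frac Gn\eta_{n+1}+O\Big(\frac{x_n^2}{n}+\frac1{n^2}\Big). \tag{B1}$$

Fix $0<\kappa<\min(\gamma,1/2)$ and let $U_n=n^\kappa x_n$. Then

$$U_{n+1}=(1-q_n)U_n+\zeta_{n+1},$$

where $nq_n\to\gamma-\kappa>0$ and $\sum\zeta_n$ converges. With $R_n=\sum_{j>n}\zeta_j\to0$, we have

$$U_{n+1}+R_{n+1}=(1-q_n)(U_n+R_n)+q_nR_n.$$

As $\sum q_n=\infty$, it follows that $U_n\to0$. Thus $x_n=o(n^{-\kappa})$.

**The three regimes.** Multiply Eq. (B1) by $(n+1)^\gamma$ and set $Y_n=n^\gamma x_n$. This gives

$$Y_{n+1}-Y_n=Gn^{\gamma-1}\eta_{n+1}+O(n^{\gamma-1}x_n^2+n^{\gamma-2}), \tag{B2}$$

and the remainder is $O(n^{\gamma-1-2\kappa})$.

If $\gamma\ge1/2$, take $\kappa>1/4$. The remainders then sum to $o(n^{\gamma-1/2})$ when $\gamma>1/2$, and to $O(1)$ when $\gamma=1/2$. By summation by parts, the cumulative conditional variance of the martingale part is asymptotic to $G^2\bar v\,n^{2\gamma-1}/(2\gamma-1)$ in the first case and to $G^2\bar v\ln n$ in the second. The central limit theorem gives (a) and (b).

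If $\gamma<1/2$, take $\kappa>\gamma/2$. Both series in Eq. (B2) then converge, so $Y_n$ has a finite limit $Y=-2Z$.

**The limit is nonzero.** Let $\gamma<1/2$ and $X_n=\sqrt n\,x_n$. On the event $\{Y=0\}$ we derive incompatible upper and lower bounds on $X_n$.

The series $\sum_{j\ge2}\eta_{j+1}j^{-1/2}(\ln j)^{-2/3}$ converges. The sequence $\omega_n=n^{\gamma-1/2}(\ln n)^{2/3}$ eventually decreases to zero, so summation by parts gives $\sum_{j\ge n}j^{\gamma-1}\eta_{j+1}=o(\omega_n)$. Let $Y_n^*=\sup_{j\ge n}|Y_j|$. Summing Eq. (B2) to infinity yields

$$Y_n^*\le o(\omega_n)+O\big(n^{-\gamma}(Y_n^*)^2\big).$$

The last term is $o(Y_n^*)$, so $Y_n^*=o(\omega_n)$. Hence

$$X_n^2=o\big((\ln n)^{4/3}\big). \tag{B3}$$

On the other hand, squaring Eq. (B1) gives

$$X_{n+1}^2-X_n^2=(1-2\gamma+o(1))\frac{X_n^2}{n}+\frac{G^2\eta_{n+1}^2}{n}+\frac{2GX_n\eta_{n+1}}{\sqrt n}+O\Big(\frac{1+|X_n|}{n^{3/2}}\Big).$$

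Let $\Lambda_n=\sum_{j<n}X_j^2/j$. The second terms on the right sum to $(G^2\bar v+o(1))\ln n$. The third terms are martingale differences, and sum to $o(\Lambda_n)+O(1)$. The last terms are summable. So for some $\delta>0$ and all large $n$,

$$X_n^2\ge\delta(\Lambda_n+\ln n).$$

In particular $X_n^2\ge\delta\ln n$. This makes $\Lambda_n$, and therefore $X_n^2$, at least a positive multiple of $(\ln n)^2$, contradicting Eq. (B3). ∎

## Appendix C. The likelihood of a sequence of trials

Fix the observer's $r$ and $m$, and let the true parameter $\rho$ vary. Relative to a diffusion without drift, the path on a trial with state $g$ has density

$$\exp\big[g\,(y(\tau)-y(0))/2D-\tau/4D\big].$$

The factor involving $g$ depends only on the current and previous choices. The choices are therefore sufficient for $\rho$.

Let $A_n=E[a_{n+1}\mid d_1,\ldots,d_n]$. The first choice is uniform, $A_1=\rho m$, and

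$$P(s_{n+1}=s\mid d_1,\ldots,d_n)=\tfrac12\big[1+s(\alpha+\beta A_n)\big]. \tag{C1}$$

Bayes' rule applied to Eq. (4), together with $u_{n+1}=a_{n+1}s_{n+1}$, gives

$$A_{n+1}=\rho\tanh\big[\operatorname{artanh}m+s_{n+1}\big(\operatorname{artanh}A_n-\operatorname{artanh}(rm)\big)\big]. \tag{C2}$$

At $\rho=r$ we get $A_n=\rho m$ for all $n$. By Eq. (5), Eq. (C1) then equals $(1+s\rho)/2$. So the $s_n$ of the ideal observer are independent with mean $\rho$.

Let $V_n=\partial A_n/\partial\rho$ at $\rho=r$. Eq. (C2) gives $V_1=m$ and $V_{n+1}=m+\alpha s_{n+1}V_n$, where $s_{n+1}$ is independent of $V_n$. Taking first and second moments,

$$EV_n\to\frac{m}{1-\alpha\rho},\qquad EV_n^2\to\frac{m^2(1+\alpha\rho)}{(1-\alpha\rho)(1-\alpha^2)}.$$

The score is a sum of the martingale differences $s_{n+1}\beta V_n/(1+\rho s_{n+1})$, whose variances are $\beta^2EV_n^2/(1-\rho^2)$. With $q=1-\rho^2m^2$ we have

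$$\beta=\frac{m(1-\rho^2)}q,\qquad 1-\alpha\rho=\frac{1-\rho^2}q,$$

$$1+\alpha\rho=\frac{1+\rho^2-2\rho^2m^2}q,\qquad 1-\alpha^2=\frac{(1-\rho^2)(1-\rho^2m^4)}{q^2}.$$

The information about $\rho$ per trial thus tends to

$$\frac{m^4(1+\rho^2-2\rho^2m^2)}{(1-\rho^2)(1-\rho^2m^4)}.$$

Multiplying by $(d\rho/d\epsilon)^2=4$ gives Eq. (9). ∎

## Appendix D. Optimality of the reward rate

**Admissibility.** We have $\Phi(x)=\sum_{j\ge1}\phi_jx^{2j}$ with $\phi_j=2D(1-\rho^{2j})/(2j-1)$. The derivative of Eq. (10) at $m=x$ has the sign of

$$T_D-\big[(1+x)\Phi'(x)-\Phi(x)\big]=T_D-\sum_{j\ge1}\phi_j\big[2jx^{2j-1}+(2j-1)x^{2j}\big].$$

The sum rises from $0$ to $\infty$ on $[0,1)$ with positive derivative, and it is nonincreasing in $|\rho|$. So $m^*(\rho)\in(0,1)$ is unique, smooth, even and nondecreasing in $|\rho|$. It is therefore admissible, and Theorem 2 applies.

**The realized rate.** The conditional mean duration of trial $n+1$ is a function of $(r_n,u_n)$ that is continuous in $r_n$. Its conditional variance is bounded for $r_n$ near $\rho$. Since $r_n\to\rho$ and $\langle u\rangle\to m^*(\rho)$, the strong law shows that the average duration tends to that of the ideal observer, $\Phi(m^*(\rho))$. The realized reward rate thus tends to $\mathrm{RR}^*$.

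**The upper bound.** We express mean decision time as a difference of functions of belief, as in Morris and Strack (2019). Consider any observer whose decision times $\tau_j$ have finite means, since otherwise the ratio is zero.

Let $y$ now be $D$ times the true log posterior odds. Let $M_j$ be the true posterior mean at the end of trial $j$, with $M_0=0$. Trial $j$ starts at posterior mean $\rho M_{j-1}$. Wald's identity gives

$$E\tau_j=E\big[g_j(y(\tau_j)-y(0))\big]=E\varphi(M_j)-E\varphi(\rho M_{j-1}).$$

Hence $\sum_{j\le n}E\tau_j\ge\sum_{j\le n}E\Phi(|M_j|)$. Choice $j$ is correct with probability at most

$$E\,\frac{1+|M_j|}{2}\le\mathrm{RR}^*\,\big(E\Phi(|M_j|)+T_D\big).$$

Summing over $j$ proves the bound. ∎

## Appendix E. Excess switching under time pressure

Let $Q_x$ be the law of one trial with initial belief $x\ge0$ inside the thresholds, when the state is $+1$ with probability $(1+x)/2$. Under $Q_x$ the belief $M$ is a bounded martingale, and $y$ is a diffusion with the odd drift $\tanh(y/2D)$. In particular $|y|$ is a continuous strong Markov process.

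Let $\sigma$ be the first zero of $y$, and put

$$C(x)=E_x|M(\tau)|,\qquad z(x)=Q_x(\sigma<\tau).$$

By symmetry after time $\sigma$, the probability of a negative choice is $z(x)/2$. By the same symmetry and optional stopping, $x=E_x[\,|M(\tau)|;\ \sigma\ge\tau]$.

On $\{\sigma<\tau\}$, the rest of the trial starts from zero, with a threshold no higher and a deadline no later than those of a fresh trial. Along any given path it stops no later than a fresh trial would. Since $|M|$ is a bounded submartingale, its expected final value is at most $C(0)$. Thus

$$C(x)-x=E_x[\,|M(\tau)|;\ \sigma<\tau]\le z(x)\,C(0). \tag{E1}$$

**The function $C$ is nondecreasing, and $C(x)>C(0)$ for $x>0$.** Run copies $X\le X'$ of $|y|$ from levels $\ell\le\ell'$. Let them be independent until they meet, after which $X'$ follows $X$. Their stopping times satisfy $\tau'\le\tau$. If $X'$ stops on the threshold, then

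$$X'(\tau')=b(\tau')\ge b(\tau)\ge X(\tau).$$

Otherwise both stop at $T$, and again $X'(\tau')\ge X(\tau)$. This proves monotonicity.

For strictness, let $\ell=0<\ell'$. If $b\equiv\infty$, then $X<\ell'/2<X'$ throughout $[0,T]$ with positive probability.

If $b$ is finite, let $t_1=T$ when $T<\infty$, and otherwise choose $t_1$ with $b(t_1)<b(0)$. Choose $t_0\in(0,t_1)$ so small that $b(t_0)>\ell'$ and, when $T=\infty$, also $b(t_0)>b(t_1)$. With positive probability $X$ stays below $\ell'/2$ on $[0,t_1]$, while $X'$ reaches $b(0)$ before time $t_0$ without touching $\ell'/2$. On this event $X'(\tau')\ge b(t_0)>X(\tau)$.

**Averaging over trials.** Work on the event $\{r_n\to\rho\}$. Between trials, the observer's log odds pass through the map

$$\psi_r(L)=2\operatorname{artanh}\big(r\tanh(L/2)\big)$$

with $r=r_n$, while the true log odds pass through $\psi_\rho$. Within a trial both receive the same increment. Since $|\psi_\rho'|\le\rho<1$ and $\psi_{r_n}\to\psi_\rho$ uniformly, their difference tends to zero.

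Let $x_n=r_n|M_n|$, which is eventually positive. Orient trial $n+1$ so that a repetition is a positive choice. Given the past observations, the total variation distance between its law and $Q_{x_n}$ then tends to zero. The strong law gives

$$\langle I\rangle=\tfrac12\langle z(x)\rangle+o(1),\qquad \langle x\rangle=\rho\langle C(x)\rangle+o(1).$$

Combining these with Eq. (E1) and $1-\rho=2\epsilon$,

$$\langle I\rangle\ge\epsilon\,\frac{\langle C(x)\rangle}{C(0)}+o(1).$$

Let $x_*=\rho C(0)/2>0$. Since $\liminf\langle x\rangle\ge2x_*$ and $x_n\le1$, the trials with $x_n\ge x_*$ have lower density at least $x_*$. The bound in Theorem 6 follows with

$$\Delta=\epsilon\,x_*\,\frac{C(x_*)-C(0)}{C(0)}>0.$$

Under rule (3), $\hat\epsilon_n\to\epsilon$ would force $\langle I\rangle\to\epsilon$ by Eq. (A2). That event therefore has probability zero. ∎
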